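# Universal Stratification of Sequential Monte Carlo Samplers for Targets with Nested Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the choice of strata for a sequential Monte Carlo (SMC) sampler whose Markov kernels cannot move between modes. We work in the tree model of multimodality: the kernels equilibrate within modes, modes may split but not merge as the temperature falls, and consecutive densities have bounded ratio on their common support. The modes are unknown and their intermediate probabilities may be arbitrarily small.

Call a mode findable if some population strategy visits it with probability at least one half in $C$ kernel moves. The strategy may be designed with full knowledge of the target, and may clone, look ahead and backtrack. It must cool one level at a time and observe each particle through a finite-valued function from a class of bounded VC dimension. We construct a single unbiased sampler which learns its own strata and estimates the mass of every findable mode to relative error $\varepsilon$. Its expected number of moves is polynomial in $C$, $1/\varepsilon$, the number of modes and the parameters of the model. It therefore matches, up to a polynomial, the best strategy for each individual target.

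The auxiliary computation of this sampler is exponential. A second version uses quasi-polynomially many operations in all, and polynomially many when the tree of modes has bounded Strahler number. Two examples show that all forward-only strategies can be exponentially slower, and that the theorem fails if modes may merge.

**AMS Subject Classification**: Primary 65C05; Secondary 60J22, 68Q25

**Key words**: Sequential Monte Carlo, Stratification, Multimodal distributions, Persistence, Instance optimality

## 1 Introduction

Tempering is the usual response to a target whose modes are not connected by the available Markov kernels. Its weakness is that a mode which matters at the end may carry very little probability along the way. An SMC sampler (Del Moral et al. 2006) then loses the mode at a resampling step and cannot recover it. In trans-dimensional problems entire models are lost in this manner.

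Jasra et al. (2008) proposed to protect the population by running separate samplers on strata of the state space and combining them later. In their first example the strata are chosen by hand from a pilot run. They warn that, when the kernels cannot travel, the regions may be represented in the wrong proportions. They also ask when stratification improves on an ordinary sampler, and suggest strata based on the energy. Behind these remarks lies a general question. *What could the best possible stratification achieve, and can as much be achieved without knowing it?*

Existing theory analyses particular algorithms under conditions on the intermediate masses of the modes.

- Woodard et al. (2009) showed that simulated and parallel tempering are slow when the *persistence* of a poorly connected mode is small. Roughly, persistence is the least ratio of an intermediate mass to the final mass.
- Schweizer (2012) studied SMC on a tree of modes, which is the model used here. The same ratios control its error, and they appear in its asymptotic variance.
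- Related quantities enter the bounds of Paulin et al. (2019), Mathews & Schmidler (2024), Lee & Santana-Gijzen (2024), Han et al. (2025) and Agarwal et al. (2026). Several of these allow movement between modes, which we do not.
- Annealed importance sampling (Neal 2001) avoids resampling, but pays the reciprocal of the product of the branching probabilities leading to a mode (Schweizer 2012, Lemma 3.4).
- Reweighting can remove the loss of mass when further information is supplied, such as a starting point in each mode (Lee & Santana-Gijzen 2025) or an observed model index (Davies et al. 2026).

We answer the question, up to a polynomial, in the tree model. The benchmark is any strategy which cools one level at a time and observes particles through a prescribed family of finite-valued functions. It may be tuned to the target, and it need only *visit* a mode, without recognizing or weighing it. Theorem 3.5 gives one sampler which weighs all modes that can be so visited, at a polynomial cost in kernel moves. No persistence condition is needed. To our knowledge, no comparison of this kind with arbitrary look-ahead and backtracking strategies was previously available.

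The main tool is a lower bound (Lemma 3.3). It says that a mode can be found only if its ancestors are not rare *among the modes whose ancestry cannot be distinguished from theirs*. This condition takes the place of persistence. It identifies the right strata, and it allows the sampler to check its strata without outside help.

Several ingredients are borrowed.

- Resampling within strata appears in Chen (1992) and Huber & Kim (1996), as well as in Jasra et al. (2008).
- Cloning on an unknown tree is the setting of Aldous & Vazirani (1994), whose bounds depend on an imbalance parameter.
- Look-ahead and nested SMC are treated by Lin et al. (2013) and Naesseth et al. (2015), and testing a hidden state by copying it by Larsen & Skou (1991).
- Our refinement step adapts the counterexample analysis of Angluin (1987) and Rivest & Schapire (1993). Checking a system against tests derived from a model of it goes back to Chow (1978).
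- We use random rounding as in Impagliazzo et al. (2022), and a change of spine in the spirit of Lyons et al. (1995).

Section 2 gives the model and the algorithms, and Section 3 the results. Sections 4 and 5 contain the examples, and Section 6 a discussion. Proofs of the results of Section 3 are in the Appendix.

### 1.1 Notation

We write $\mu(f)=\int f\,d\mu$ and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. For a node $u$ at depth $n$ of a rooted tree, $u_0,\dots,u_n=u$ is the path from the root. We often use the fact that
$$\mathbb E|X-1|=2\,\mathbb E(1-X)_+\qquad\text{when }X\geqslant0,\ \mathbb EX=1. \tag{1.1}$$
Constants in $O(\cdot)$ are absolute.

## 2 Proposed Methodology

### 2.1 Nested Modes and Strategies

Let $\pi_0$ be a probability measure on $(E,\mathcal E)$, which may be a union of spaces of different dimensions. Given potentials $G_0,\dots,G_{t-1}$, put
$$\gamma_0=\pi_0,\qquad \gamma_{n+1}(dx)=G_n(x)\gamma_n(dx),\qquad \pi_n=\gamma_n/\gamma_n(1).$$
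The target is $\pi_t$. Let $E_0=E$, $E_{n+1}=E_n\cap\{G_n>0\}$ for $n<t$, and $E_{t+1}=\emptyset$. Let $\mathcal A_n$ be a finite partition of $E_n$ into sets of positive $\pi_0$-measure, called *modes*, with $\mathcal A_0=\{E\}$. We assume the following.

**(A1)** Each $G_n$ takes values in $\{0\}\cup[1/W,1]$.

**(A2)** Each mode of $\mathcal A_{n+1}$ lies in a mode of $\mathcal A_n$, and $\sum_n|\mathcal A_n|\leqslant M$. The kernel at level $n$ is $K_n(x,\cdot)=\pi_n(\cdot\mid A)$ for $x\in A\in\mathcal A_n$.

**(A3)** $\mathcal H$ is a countable family of measurable maps from $E$ to a set of $B$ values. The sets $\{h=b\}$, $h\in\mathcal H$, form a class of VC dimension at most $D$, where $D\geqslant1$.

Assumption (A1) covers tempering of a bounded energy and conditioning on decreasing level sets. Approximate kernels are treated in Section 3.6. The family $\mathcal H$ holds the candidate stratifications. It might consist of one function, recording the model index and a rounded energy, or of all half-spaces with rational coefficients. Write
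$$\|\mu-\nu\|_{\mathcal H}=\sup_{h,b}|\mu(h=b)-\nu(h=b)|.$$

A *strategy* stores particles, each with a level. In one *move* it either draws a level-$0$ particle from $\pi_0$, or chooses a stored particle $x$ of level $n$ and a level $n'\leqslant n+1$ with $x\in E_{n'}$, and draws a level-$n'$ particle from $K_{n'}(x,\cdot)$. With each move it chooses some $h\in\mathcal H$. It is told the value of $h$ at the new particle, and whether that particle lies in the support of the next level. All choices may be random and may depend on everything observed so far.

A mode $A\in\mathcal A_t$ is **$C$-findable** if some strategy with at most $C$ moves produces a level-$t$ particle in $A$ with probability at least $1/2$. The strategy may depend on $A$ and on the whole problem.

Suppose that some $h\in\mathcal H$ determines the potentials. Then strategies include SMC with any resampling or stratification based on the observations, annealed importance sampling, and simulated and parallel tempering with adjacent exchanges, all started from $\pi_0$ and run with the kernels $K_n$.

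Our sampler is given $M,B,D,W,C$ and a tolerance $\varepsilon$, but not the modes. Its *operations* are moves, evaluations of $G_n$, evaluations of $\|\cdot\|_{\mathcal H}$ between empirical measures, random draws and arithmetic.

### 2.2 Stratified SMC on a Tree

A *labelled tree* is a finite rooted tree in which each non-leaf $u$ has a probability distribution $p(u,\cdot)$ charging each of its children. Every node has a label $\ell(u)$, which shows in particular whether it is a leaf. Let $P(u)$ be the product of $p$ along the path to $u$, and let $P(U)=\sum_{u\in U}P(u)$. A *call* on a particle at a non-leaf $u$ creates a new particle at a child drawn from $p(u,\cdot)$. Only labels are observed.

Fix an integer $Q$. A *probe* starts from one particle, makes at most $Q$ adaptive calls on it and its descendants, and then accepts or rejects. It may be randomized. For nodes $u,v$, possibly of different trees, let
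$$d(u,v)=\sup_{\text{probes}}\big|\mathbb P(\text{accept from }u)-\mathbb P(\text{accept from }v)\big|.$$
This is a pseudometric, and $d(u,v)<1$ implies $\ell(u)=\ell(v)$. A node is *reachable* if some probe from the root visits it with probability at least $1/4$.

A *classifier* is a function $\Phi$ on nodes which determines the label. The *stratum* $[u]$ is the set of nodes with the same history $(\Phi(u_0),\dots,\Phi(u_n))$ as $u$. We identify a stratum with this history.

**Algorithm 2.1 (Sweep with classifier $\Phi$ and size $N$).**

1. Start with one particle of weight $1$ at the root.
2. At each depth, take each occupied stratum of non-leaves and let $\Omega$ be its total weight. Select $N$ of its particles independently, in proportion to weight. Make one call on each, and give each new particle weight $\Omega/N$.
3. Classify the new particles and pass to the next depth.

Let $\widehat P(u)$ be the total weight placed at $u$. From now on the tree on which sweeps are run has at most $m$ nodes, so a sweep makes at most $mN$ calls, apart from those used for classification. Put
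$$N(\kappa,\varepsilon)=\lceil4m^3\kappa^{-2}\varepsilon^{-4}\rceil,\qquad R=\lceil m/\varepsilon\rceil .$$

### 2.3 Learning the Strata

To *round* a quantity $z$ at width $b$ is to replace it by $\lfloor z/b+U\rfloor$. The offset $U$ is uniform on $[0,1)$. It is drawn when the quantity is introduced, and is reused for every particle. Vectors are rounded coordinatewise with one offset. We describe the algorithms as if the rounded probabilities were known, and discuss their estimation in Section 2.5.

The first method builds a model of the tree from its strata, and splits a stratum when its particles disagree.

**Algorithm 2.2 (Refinement).** Put $\rho=1/(8m)$, $\kappa=\rho/(4Q)$, $\eta=\rho/(16Q^3)$ and $\zeta=\eta/(5Q)$. Start with $\Phi=\ell$. Perform $R$ rounds of steps 1–4, and return the average of the $R$ sweeps.

1. *(Sweep)* Run a sweep of size $N(\kappa,\varepsilon/R)$.
2. *(Model)* For each non-leaf particle $x$ of the sweep, draw $L$ children and let $\widehat p_x$ be the empirical law of their strata. The first particle met in a stratum $c$ during this round is its representative $r_c$, and is treated in the same way. The *model* is the labelled tree whose nodes are the strata met, with child laws $\widehat p_{r_c}$. Let $\widehat x$ be a new root with label $\ell(x)$, whose children are model nodes with law $\widehat p_x$.
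3. *(Check)* Using the model alone, compute $d(\widehat x,[x])$ for each particle $x$ of the sweep. If all values are at most $\eta$, the round is *consistent* and ends.
4. *(Split)* Otherwise choose $x$ and a probe $\tau$ whose acceptance probabilities at $\widehat x$ and $[x]$ differ by more than $\eta$. Put $r_{\widehat x}=x$. For $c_0\in\{\widehat x,[x]\}$, $1\leqslant i\leqslant Q$, and $c$ equal to $\widehat x$ or a model node, define a test $\tau_{c_0,i,c}$ of a real particle $y$ as follows.
   - Simulate the first $i-1$ calls of $\tau$ in the model from $c_0$, conditionally on there being an $i$th call and on its being made at $c$. Omit the test if this event is null.
   - Replace each simulated particle, at $c'$ say, by the stored real particle $r_{c'}$.
   - Answer the $i$th call with $y$, and finish $\tau$ with real calls.

   Append to $\Phi$ the acceptance probabilities of $\tau$ and of all these tests, rounded at width $\zeta$.

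Here $L$ is a polynomial in $m,Q,1/\varepsilon$, specified in the proof. Each test makes at most $Q$ real calls and never evaluates $\Phi$. For this reason the cost does not compound between rounds.

The second method classifies a particle by running a sweep from it. Give leaves *rank* $0$. The rank of a non-leaf is the least $r\geqslant1$ such that no child has rank above $r$ and at most one child has rank $r$. Let $s$ be an upper bound on the rank of the root.

**Algorithm 2.3 (Nested sweeps).** Put $\zeta=1/(144mQ^5(2Q)^s)$ and $\rho=8Q^3\zeta$. Let $\Phi_0=\ell$, and for $r=0,\dots,s-1$ make the following definitions.

1. $\Psi_r(u)$ consists of $\Phi_r(u)$ and the law of $\Phi_r$ at a child of $u$, rounded at width $\zeta/m$.
2. $z_u(c)$ is the probability that a sweep rooted at $u$, with classifier $\Psi_r$ and size $N(\rho/(4Q),1/2)$, meets the history $c$.
3. $\Phi_{r+1}(u)$ consists of $\Psi_r(u)$ and the vector $z_u$, rounded at width $1/3$.

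Return a sweep with classifier $\Phi_s$ and size $N(1/(16Q),\varepsilon)$.

### 2.4 The Complete Sampler

The *tree of modes* has a node $(n,A)$ at depth $n$ for each $A\in\mathcal A_n$. The children of $(n,A)$ are the modes $(n+1,A')$ with $A'\subseteq A$, together with a leaf $(n+1,A\setminus E_{n+1})$ if this set has positive measure. The probability of a child is that of its set under $\pi_n(\cdot\mid A)$.

A particle at $(n,A)$ is a point $x\in A$, and a call is a draw from $K_n(x,\cdot)$. There are at most $m=2M$ nodes. The rank of the root is the Strahler number of the tree formed by the modes, so we may always take $s=1+\lfloor\log_2M\rfloor$.

For a non-root node $u=(n,A)$, let $\mu_u=\pi_{n-1}(\cdot\mid A)$. This law can be sampled by rejection.

- At a non-leaf, draw $y\sim K_n(x,\cdot)$ and accept with probability $1/(WG_{n-1}(y))$.
- At a leaf, repeat the parent's draw until it falls outside $E_n$.

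Put $\alpha=1/(8BC)$ and $Q=8mC$. Labels come from a list of *templates* $\nu_1,\nu_2,\dots$. These are empirical measures, with independent radii $\theta_i$ uniform on $[\alpha,2\alpha]$. The label of a non-root node $u$ records whether it is a leaf, and the least $i$ with $\|\mu_u-\nu_i\|_{\mathcal H}\leqslant\theta_i$. If there is no such $i$, the label records that $u$ is *unmatched*. The root has a label of its own.

**Algorithm 2.4 (Self-stratifying SMC sampler).**

1. Start with no templates and perform $R$ epochs. In each, run Algorithm 2.2 or 2.3 afresh with the current labels. If an unmatched node $u$ was met, end the epoch by appending an empirical version of one such $\mu_u$ to the templates.
2. Average the outputs of the epochs, and keep the non-leaf particles at depth $t$.
3. For each such particle, with path $u_0,\dots,u_t$, multiply its weight by $\prod_{n=1}^t\overline G_n$. Here $\overline G_n$ is the mean of $G_{n-1}$ over $J=\lceil2Wt/\varepsilon^2\rceil$ fresh draws from $\mu_{u_n}$.
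4. Move each particle by $K_t$ and return the weighted empirical measure $\widehat\gamma$.

### 2.5 Notes on the Algorithm

*Estimated quantities.* In an actual execution, each probability to be rounded is replaced by a frequency over independent repetitions, and each $\mu_u$ by an empirical measure. The random offsets and radii ensure that, with high probability, no decision is altered (Lemma A.1).

*Safeguard.* If a sweep or model ever meets more than $m$ strata, an estimation error has occurred. The sampler then stops classifying. It completes the sweeps needed for its output with one stratum for the non-leaves of each depth.

*Information used.* If $\mathcal H=\{h\}$ and $h$ determines the potentials, the sampler itself observes particles only through $h$. It then has the same access to the problem as the strategies with which it is compared.

## 3 Theoretical Analysis

### 3.1 Feynman-Kac Representation

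**Proposition 3.1.** *Assume (A1) and (A2). If $A\in\mathcal A_t$ and $u=(t,A)$, then*
$$\gamma_t(A)=P(u)\prod_{n=1}^t\mu_{u_n}(G_{n-1}).$$

*Remark.* The product can be estimated from any one particle at $u$ and its ancestors. The difficulty is to reach $u$ and to estimate $P(u)$, which may be exponentially small.

### 3.2 Accuracy of a Sweep

**Lemma 3.2.** *Let $\kappa\in(0,1]$ and $\varepsilon\in(0,1/2]$. Run a sweep of size $N(\kappa,\varepsilon)$, and let $S$ be the set of nodes visited. Then $\mathbb E\widehat P(u)=P(u)$ for all $u$. With probability at least $1-\varepsilon$, every node $w$, at depth $n$ say, which satisfies*
$$p(w_k,w_{k+1})\geqslant\kappa\quad\text{and}\quad P(w_k)\geqslant\kappa\,P([w_k]\cap S)\qquad(0\leqslant k<n) \tag{3.1}$$
*has $\widehat P(w)\geqslant(1-\varepsilon)P(w)$.*

*Remark.* Only visited nodes compete with $w_k$ in (3.1). This matters because the strata are checked only on those nodes.

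### 3.3 A Lower Bound for All Probes

**Lemma 3.3.** *In any labelled tree, suppose that a probe from the root visits a node $w$ of depth $n$ with probability at least $\rho$. Let $U_k$ be the set of nodes $u$ of depth $k$ such that*
$$d(u_j,w_j)\leqslant\frac{\rho}{4Q^2}\qquad\text{for all }j\leqslant k.$$
*Then $p(w_k,w_{k+1})\geqslant\rho/Q$ for $k<n$, and*
$$P(w_k)\geqslant\frac{\rho}{4Q}\,P(U_k)\qquad\text{for }k\leqslant n. \tag{3.2}$$

*Remark.* The loss in (3.2) does not grow with the depth. The conditions are also sufficient, up to a polynomial. Indeed, classify nodes by the acceptance probabilities of an optimal probe for each pair of nodes, rounded at width $\rho/(4Q^2)$. Then $[w_k]\subseteq U_k$ and Lemma 3.2 applies. That classifier requires knowledge of the tree, which the next result does without.

### 3.4 Adequacy of the Learned Strata

**Proposition 3.4.** *Let $\varepsilon\leqslant1/2$. On a labelled tree with at most $m$ nodes, and with exact roundings, the output of Algorithm 2.2 is unbiased for $P$ and satisfies*
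$$\mathbb E\big|\widehat P(w)/P(w)-1\big|\leqslant8\varepsilon\qquad\text{for every reachable }w.$$
*The same holds for Algorithm 2.3 if the root has rank at most $s$.*

### 3.5 Universality

**Theorem 3.5.** *Assume (A1)–(A3). Let $C\geqslant1$, $\varepsilon\in(0,1/2]$ and $\Lambda=MBDWC/\varepsilon$. Run Algorithm 2.4 with tolerance $\varepsilon/15$. Then $\mathbb E\widehat\gamma(f)=\gamma_t(f)$ for every bounded measurable $f$, and*
$$\mathbb E\left|\frac{\widehat\gamma(A)}{\gamma_t(A)}-1\right|\leqslant\varepsilon\qquad\text{for every $C$-findable }A\in\mathcal A_t. \tag{3.3}$$

*(i) With Algorithm 2.2, the expected number of moves is $\Lambda^{O(1)}$.*

*(ii) With Algorithm 2.3, the expected number of operations is $\Lambda^{O(s^2)}$, where $s\leqslant1+\log_2M$ is a supplied bound on the Strahler number.*

*Remark.* Part (i) counts moves only. Step 3 of Algorithm 2.2 can be done by enumerating deterministic probes. This uses no moves, but it is not efficient. Part (ii) counts every operation, and is quasi-polynomial for all trees.

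**Corollary 3.6.** *In Theorem 3.5, let $\beta$ be the $\pi_t$-mass of the modes which are not $C$-findable. Let $X$ be drawn from $\widehat\gamma/\widehat\gamma(1)$, or be arbitrary if $\widehat\gamma(1)=0$. Then*
$$\mathbb E\big|\widehat\gamma(1)/\gamma_t(1)-1\big|\leqslant\varepsilon+2\beta,\qquad\|\mathrm{Law}(X)-\pi_t\|_{TV}\leqslant\varepsilon+2\beta .$$
*Suppose that some strategy with at most $C_0$ moves outputs a level-$t$ particle whose law is within $\varepsilon$ of $\pi_t$ in total variation. Then, for $C=\lceil M/\varepsilon\rceil C_0$, both bounds are at most $5\varepsilon$.*

*Remark.* In this model, complete prior knowledge of the target, including the probabilities of its modes, saves a strategy at most a polynomial number of moves.

When the modes have a simple shape there is an explicit condition, and neither refinement nor nesting is needed.

**Corollary 3.7.** *Assume (A1) and (A2). Suppose that the modes, though unknown, belong to a known countable class of VC dimension at most $D$, and let $\mathcal H$ consist of its indicators. Given $\kappa\in(0,1]$, there is an unbiased sampler using $(MDW/(\kappa\varepsilon))^{O(1)}$ operations in expectation for which the bound in (3.3) holds at every $A=A_t$ whose ancestors satisfy*
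$$\pi_n(A_{n+1}\mid A_n)\geqslant\kappa\qquad(0\leqslant n<t).$$

*Remark.* This condition concerns single steps. Both the persistence of $A$ and the product of these probabilities may be exponentially small in $t$.

### 3.6 Approximate Kernels

**Proposition 3.8.** *Assume (A1)–(A3), and let the integer $q$ be at least $1/\varepsilon$ times the expected number of moves of the sampler. Suppose that kernels $K_1',\dots,K_t'$ satisfy, for every $n\geqslant1$ and $A\in\mathcal A_n$,*
$$\int\big\|K_n'(x,\cdot)-\pi_n(\cdot\mid A)\big\|_{TV}\,\pi_n(dx\mid A)\leqslant\frac{\varepsilon}{Wq^2}.$$
*Run the sampler with these kernels and stop it after $q$ moves. Its output can be coupled to equal the output under $K_1,\dots,K_t$ with probability at least $1-2\varepsilon$.*

*Remark.* For Theorem 3.5(i) and Corollary 3.7, inverse-polynomial errors in local mixing and in confinement to a mode are therefore tolerated. Findability still refers to the kernels $K_n$, and exact unbiasedness is lost.

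## 4 Example 1: A Mode That Requires Look-Ahead

Call a strategy *forward* if the levels of its successive moves never decrease. This includes every single-pass SMC sampler, however it resamples or stratifies on its observations.

### 4.1 Model

Let $k\geqslant2$ and $E=\{1,\dots,k+1\}\times\{0,1\}$. Under $\pi_0$ the coordinates $j$ and $z$ are independent, with $\pi_0(j>n)=2^{-n}$ for $n\leqslant k$ and $\pi_0(z=1)=2^{-k}$. Let $\mathcal H=\{h\}$, where $h(j,z)=jz$.

Take $t=3k$ and $G_n=1$ for $n<k$. For $n\geqslant k$, let $G_n$ equal $1/4$, $1/2$ or $1$ according as $h=0$, $1\leqslant h\leqslant k$ or $h=k+1$. For $n\leqslant k$ the modes are $\{j=1\},\dots,\{j=n\},\{j>n\}$, and they do not change thereafter.

The point $(k+1,1)$ has $\gamma_t$-mass $2^{-2k}$, and all other points together have mass at most $2^{1-3k}$. Hence $A=\{j=k+1\}$ has $\pi_t(A)\geqslant1-2^{1-k}$, although $\pi_k(A)=2^{-k}$.

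### 4.2 Performance of Forward Strategies

Take a forward strategy with $C$ moves, and report $h=0$ to it at all levels up to $k$. Its choices up to that level are then independent of the states, so each of these particles has law $\pi_0$.

With probability at least $1-2C\,2^{-k}$, none of them has $z=1$ or $j=k+1$. On this event the reports were true. Moreover $A$ is never visited, because later kernels preserve $j$. A forward strategy therefore needs $C\geqslant2^{k-2}$ to find $A$.

### 4.3 Performance of the Self-Stratifying Sampler

Within every final mode, $h=j$ with $\pi_t$-probability at least $1-2^{-k}$. Given a level-$n$ particle in $\{j>n\}$, with $n<k$, apply $K_n,K_{n+1},\dots,K_t$ in succession. If the last observation exceeds $n+1$, then the level-$(n+1)$ particle of this run lies in $\{j>n+1\}$. Otherwise try again.

Each attempt succeeds with probability at least $1/4$ and uses at most $3k+1$ moves. The expected number of moves needed to reach $A$ is thus at most $17k^2$, and $A$ is $34k^2$-findable.

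Here $s=2$, $W=4$, $B=k+2$, $D=1$ and $M=O(k^2)$. By Theorem 3.5(ii) and Corollary 3.6, the sampler attains error $\varepsilon+2^{2-k}$ in time polynomial in $k/\varepsilon$. It is not told how to look ahead.

## 5 Example 2: Modes That Merge

We now retain all assumptions except the nesting of the partitions.

### 5.1 Model

Let $E$ consist of the points $(i,a,b)\in\{0,\dots,k\}\times\{0,1\}^2$, and call $i$ the stage. Let $\mathcal H=\{h\}$ with $h=(i,b)$, and take $\pi_0\propto2^{-ki}$.

Put $n_0=2k^2$ and $t=n_0+k$. Let $G_n=2^{(i-k)/k}$ for $n<n_0$ and $G_n=1$ afterwards, so that $\pi_n\propto2^{ki}$ for $n\geqslant n_0$. At levels $1,\dots,n_0$ the modes are singletons.

Fix $\sigma\in\{0,1\}^k$. At level $n_0+i$, for $1\leqslant i\leqslant k$, one mode is
$$O_i=\{(i-1,1,\sigma_i),\ (i,1,0),\ (i,1,1)\}.$$
A second mode $O_i'$ consists of the other five points of stages $i-1$ and $i$. All remaining points are singletons. Then $M=O(k^3)$, $W=2$, $B=2k+2$, $D=1$ and $\pi_t(O_k)\geqslant(1-2^{-k})/2$.

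### 5.2 Failure of Universality

Call a move *exceptional* if it is a draw from $\pi_0$ with positive stage, or a draw within $O_i$ or $O_i'$ with stage $i-1$. Each move is exceptional with conditional probability at most $2^{1-k}$. We may therefore couple any strategy with a version in which each draw is conditioned not to be exceptional.

A strategy which knows $\sigma$ repeats its draw at stage $i-1$ until $b=\sigma_i$, and then cools to stage $i$. In the conditioned version it reaches $O_k$ whenever its chosen stage-$0$ particle has $a=1$. A bounded number of repetitions shows that $O_k$ is $O(k^2)$-findable for large $k$.

Now take a strategy with $C$ moves which does not depend on $\sigma$, and let $\sigma$ be uniform. In the conditioned version, its observations and genealogy are independent of $\sigma$. A particle of stage $k$ has $a=1$ only if the bits $b$ of its ancestors, just before the $k$ changes of stage, spell $\sigma$. For each particle this has probability $2^{-k}$.

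Hence, for some $\sigma$, the strategy finds $O_k$ with probability at most $3C\,2^{-k}$. No sampler which observes particles through $h$ can satisfy Theorem 3.5(i) once nesting is dropped.

## 6 Discussion

Under (A1)–(A3), finding a mode with a strategy tuned to the target and weighing it with no such tuning are polynomially equivalent in kernel moves. The obstruction to both is a mode which is rare among those with indistinguishable ancestry. Small persistence need not be an obstruction.

The polynomials are large and have not been optimized, so the algorithms are not proposed for practical use as they stand. The budget $C$ is an input, and the sampler does not certify that the unfindable mass $\beta$ is small. The comparison also excludes methods which use other kernels or observe states without restriction.

Two questions remain. The first is whether a polynomial number of operations suffices for every tree. The second concerns gradual splitting, in which two modes exchange particles at an intermediate rate over several levels. Proposition 3.8 does not cover this case, and Section 5 shows that some restriction on such exchanges is necessary.

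## A Proofs

*Proof of Proposition 3.1.* Write $u_n=(n,A_n)$. Then
$$\gamma_n(A_n)=\gamma_{n-1}(A_n)\,\mu_{u_n}(G_{n-1})=\gamma_{n-1}(A_{n-1})\,p(u_{n-1},u_n)\,\mu_{u_n}(G_{n-1}).$$
Iterate, using $\gamma_0(E)=1$. □

*Proof of Lemma 3.2.* Fix $w$ at depth $n$. Put $X_k=\widehat P(w_k)/P(w_k)$ and $p_k=p(w_k,w_{k+1})$, and let $\Omega_k$ be the weight of $[w_k]$. Let $\mathcal F_k$ be the history up to depth $k$.

Given $\mathcal F_k$, the variable $\widehat P(w_{k+1})$ is $\Omega_k/N$ times a binomial with parameters $N$ and $\widehat P(w_k)p_k/\Omega_k$. It is zero if $\Omega_k=0$. Thus $(X_k)$ is a martingale with $X_0=1$, which proves unbiasedness. Also
$$\mathrm{Var}(X_{k+1}\mid\mathcal F_k)\leqslant\frac{\Omega_kX_k}{Np_kP(w_k)}.$$

Put $a=2m/\varepsilon$, and let $k^*$ be the first $k$ with $\Omega_k>aP(w_k)/\kappa$. If all $p_k\geqslant\kappa$, orthogonality of the increments gives
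$$\mathbb E(X_{n\wedge k^*}-1)^2\leqslant\frac{ma}{\kappa^2N}.$$
By Chebyshev's inequality, $\mathbb P(X_{n\wedge k^*}<1-\varepsilon)\leqslant\varepsilon/(2m)$. Outside an event of probability $\varepsilon/2$, we therefore have $X_{n\wedge k^*}\geqslant1-\varepsilon$ for all such $w$.

By Markov's inequality, outside a further event of probability $\varepsilon/2$, we have $\widehat P(u)\leqslant aP(u)$ for all $u$. If $w$ satisfies (3.1), it follows that
$$\Omega_k\leqslant aP([w_k]\cap S)\leqslant aP(w_k)/\kappa\qquad(k<n).$$
Hence $k^*\geqslant n$ and $X_n\geqslant1-\varepsilon$. □

*Proof of Lemma 3.3.* Each call returns $w_{k+1}$ with conditional probability at most $p(w_k,w_{k+1})$, which proves the first claim. Ancestors of $w$ are visited whenever $w$ is, so it suffices to prove (3.2) for $k=n\geqslant1$. By fixing its random choices we may suppose that the probe is deterministic. Put $\eta=\rho/(4Q^2)$ and fix $u\in U_n$.

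A *transcript* $\omega$ is the labelled family tree of all particles, numbered in order of creation. Let $\omega_j$ be the part formed by particle $j$ and its descendants. Let $\mathcal L(v,\omega_j)$ be the probability that a child of the node $v$, with descendants generated in the pattern of $\omega_j$, shows the labels of $\omega_j$.

Suppose that $\omega$ is consistent with the probe, and that the labels on the ancestral line of particle $i$ are those of the path to $w$. These are also the labels of the path to $u$. In a tree, the node of particle $i$ determines the nodes of its ancestors. Summing over the nodes of all other particles gives, for $v\in\{u,w\}$,
$$\mathbb P(\text{transcript }\omega,\ i\text{ is at }v)=P(v)\prod_j\mathcal L(v_{k(j)},\omega_j). \tag{A.1}$$
The product is over particles $j$ which are off the line but whose parent is on it, and $k(j)$ is the depth of that parent. The line includes $i$.

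Call such a pair $(\omega,i)$ *good* if every factor satisfies
$$\mathcal L(u_{k(j)},\omega_j)\geqslant\Big(1-\frac1{2Q}\Big)\mathcal L(w_{k(j)},\omega_j). \tag{A.2}$$

We next bound the probability that the $j$th call is made at some $w_k$ and that the resulting $\omega_j$ violates (A.2). Condition on everything before this call, and on the random numbers driving all later calls outside the family of $j$. The growth of $\omega_j$ is then a deterministic probe from $w_k$. Started from a node $v$, this probe has each of its possible outcomes $\omega'$ with probability $\mathcal L(v,\omega')$.

Let $F$ be the set of its outcomes which violate (A.2). Then
$$\eta\geqslant\mathcal L(w_k,F)-\mathcal L(u_k,F)\geqslant\frac{\mathcal L(w_k,F)}{2Q}.$$
Summing over $j\leqslant Q$, the probability of any violation is at most $2Q^2\eta=\rho/2$. Consequently
$$\sum_{(\omega,i)\text{ good}}\mathbb P(\text{transcript }\omega,\ i\text{ is at }w)\geqslant\rho/2 .$$

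There are at most $Q$ factors in (A.1), and $(1-1/(2Q))^Q\geqslant1/2$. Applying (A.1) and (A.2) to each good pair gives
$$\mathbb E[\text{number of particles at }u]\geqslant\frac\rho4\,\frac{P(u)}{P(w)} .$$
The sum of the left side over $u\in U_n$ is at most $Q$, which proves (3.2). □

*Proof of Proposition 3.4 for Algorithm 2.2.* Each sweep is unbiased given the earlier rounds, so their average is unbiased.

At most $R(mN+m+1)$ laws $\widehat p_x$ are formed. By Hoeffding's inequality, each is further than $\zeta$ from its mean in total variation with probability at most $2^me^{-2L\zeta^2}$. Choose $L$ so that these probabilities sum to at most $\varepsilon$. With probability at least $1-2\varepsilon$, all these laws are accurate and the conclusion of Lemma 3.2 holds in every round. We work on this event.

*Step 1: an inconsistent round splits a stratum.* We denote the acceptance probability of a test by the same symbol as the test. Suppose, for a contradiction, that $\tau$ and all the $\tau_{c_0,i,c}$ vary by at most $\zeta$ on each current stratum.

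Fix $c_0$. Simulate the first $i$ calls of $\tau$ in the model from $c_0$, replace the simulated particles by their representatives, and make the remaining calls in the real tree. Let $a_i$ be the acceptance probability. Then $a_0=\tau(r_{c_0})$ and $a_Q=\tau(c_0)$.

Let $q_i(c)$ be the probability in the model that the $i$th call is made at $c$. By the definition of the tests,
$$a_{i-1}-a_i=\sum_cq_i(c)\Big[\sum_vp(r_c,v)\,\tau_{c_0,i,c}(v)-\sum_{c'}\widehat p_{r_c}(c')\,\tau_{c_0,i,c}(r_{c'})\Big].$$
The strata $[v]$ and $c'$ can be coupled to agree except with probability $\zeta$. Each bracket is therefore at most $2\zeta$ in absolute value, and $|\tau(c_0)-\tau(r_{c_0})|\leqslant2Q\zeta$.

Since $x$ and $r_{[x]}$ lie in one stratum,
$$|\tau(\widehat x)-\tau([x])|\leqslant4Q\zeta+\zeta\leqslant\eta,$$
contrary to the choice of $\tau$. Some test therefore varies by more than $\zeta$ on a stratum, and its rounding splits that stratum. There are at most $m$ strata, so fewer than $m$ rounds are inconsistent.

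*Step 2: an auxiliary tree for a consistent round.* Let $S$ be the set of nodes visited by the sweep. Let $\partial S$ be the set of their children outside $S$. Form a tree $T'$ by replacing the subtree at each $u\in\partial S$ with a copy of the model below $[u]$. If $[u]$ is not in the model, make $u$ a leaf with a new label, and adjoin such a leaf to the model as an isolated node.

Let $f$ send each node of $S$ to its stratum, and every other node of $T'$ to the model node which it copies. This map preserves labels. For $v\in T'$, let $v^f$ be a root with the label of $v$, whose child is the image under $f$ of a random child of $v$.

If $v\notin S$, then $d(v^f,f(v))=0$. If $v\in S$ carries the particle $x$, couple the calls made on the starting particle to obtain $d(v^f,\widehat x)\leqslant Q\zeta\leqslant\eta$. Consistency then gives $d(v^f,f(v))\leqslant2\eta$.

We claim that, with $u$ regarded as a node of $T'$,
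$$d(u,f(u))\leqslant2Q\eta. \tag{A.3}$$
Number the particles of a probe $0,\dots,Q$. In experiment $i$, particles $0,\dots,i-1$ live in $T'$. Every later particle is passed through $f$ at birth, unless it is already in the model. Experiment $0$ is the probe from $f(u)$, and experiment $Q$ has the same observations as the probe from $u$.

Experiments $i$ and $i+1$ differ only in whether particle $i$, born at $v$ say, behaves as $f(v)$ or as $v^f$. Given the past, the rest of the experiment is a randomized probe of this particle. The two acceptance probabilities thus differ by at most $2\eta$, and (A.3) follows.

Two nodes of $S$ in one stratum are therefore within distance $4Q\eta=\rho/(4Q^2)$ in $T'$. The same is true of their respective ancestors.

*Step 3: a consistent round weighs every reachable node.* Suppose that a probe from the root of $T'$ visits $u\in S\cup\partial S$ with probability at least $\rho$. The values of $P$ on $S\cup\partial S$ are the same in both trees. By Step 2 and Lemma 3.3 applied in $T'$, the node $u$ satisfies (3.1). Hence
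$$\widehat P(u)\geqslant(1-\varepsilon)P(u)>0, \tag{A.4}$$
and in particular $u\in S$.

Every probe thus visits each node of $\partial S$ with probability less than $\rho$ in $T'$. It visits $\partial S$ with probability at most $m\rho=1/8$. The real tree and $T'$ behave identically until $\partial S$ is hit. So a reachable node $w$ is visited before $\partial S$ with probability at least $1/4-1/8\geqslant\rho$. It follows that $w\in S$ and that (A.4) holds for $w$.

By Step 1, a proportion at least $1-\varepsilon$ of the rounds is consistent. The average estimate is therefore at least $(1-\varepsilon)^2P(w)$ with probability at least $1-2\varepsilon$. Now apply (1.1). □

*Proof of Proposition 3.4 for Algorithm 2.3.* Put $\delta_0=0$ and $\delta_{r+1}=2Q\delta_r+m\rho+Q\zeta$. We prove by induction that
$$\mathrm{rank}(v)\leqslant r\ \text{ and }\ \Phi_r(u)=\Phi_r(v)\quad\Longrightarrow\quad d(u,v)\leqslant\delta_r. \tag{A.5}$$
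For $r=0$ both nodes are leaves with the same label. Assume (A.5) for $r$, and let $\mathrm{rank}(v)\leqslant r+1$ and $\Phi_{r+1}(u)=\Phi_{r+1}(v)$.

*Pruning.* Call a node *settled* if it shares its value of $\Phi_r$ with a node of rank at most $r$. For each such value fix one node of rank at most $r$, called its anchor. If $v$ is settled, then so is $u$, and $d(u,v)\leqslant2\delta_r\leqslant\delta_{r+1}$. Suppose that $v$ is unsettled.

In the subtrees at $u$ and $v$, turn the first settled node on every path into a leaf labelled by its value of $\Phi_r$. Call the resulting trees $u^\circ$ and $v^\circ$.

A probe in either original subtree creates at most $Q$ particles at these first settled nodes. Replace them by particles at their anchors, one at a time. By (A.5), this changes the acceptance probability by at most $Q\delta_r$. After the replacements, the probe can be simulated by a probe of the pruned tree, using the same simulation for $u$ and $v$. Hence
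$$d(u,v)\leqslant2Q\delta_r+d(u^\circ,v^\circ). \tag{A.6}$$

*Comparison with a path.* The unsettled nodes of $v^\circ$ all have rank $r+1$, so they form a single path $v^0=v,v^1,\dots,v^n$. Call a node of $u^\circ$ at depth $k\leqslant n$ *regular* if its $\Psi_r$-history from $u$ is that of $v^0,\dots,v^k$. The root $u$ is regular. Call a node *stray* if it is an unsettled, non-regular child of a regular node.

The history $c$ of a stray node does not occur below $v$. Indeed, all its entries are unsettled, and every unsettled path from $v$ is an initial segment of $v^0,\dots,v^n$. Thus $z_v(c)=0$, and equality of the roundings gives
$$z_u(c)<1/3. \tag{A.7}$$

Form $u^*$ from $u^\circ$ by replacing each stray node at depth $k\leqslant n$ with a copy of the subtree of $v^\circ$ at $v^k$. Stray nodes at depth $n+1$ become leaves.

Let $x$ be regular at depth $k$. Since $\Psi_r(x)=\Psi_r(v^k)$, children of $x$ and $v^k$ can be coupled to have the same value of $\Phi_r$, except with probability $\zeta$. If this value is settled, they are identical leaves. Otherwise the second child is $v^{k+1}$, and the first is either regular or a copy of $v^{k+1}$.

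Coupling every call in this way shows that $d(x,v^k)\leqslant Q\zeta$, where $x$ is taken in $u^*$ and $v^k$ in $v^\circ$. In particular $d(u^*,v^\circ)\leqslant Q\zeta$. Also, regular nodes of equal depth in $u^*$ are within $2Q\zeta=\rho/(4Q^2)$ of each other.

*Stray nodes are seldom visited.* Suppose that a probe of $u^*$ visits the position of a stray node $w$ with probability at least $\rho$. In the real subtree at $u$, the $\Psi_r$-stratum of a strict ancestor of $w$ is the set of regular nodes of that depth. Lemma 3.3 in $u^*$ therefore shows that $w$ satisfies (3.1) in the real subtree, with $\kappa=\rho/(4Q)$ and for every $S$.

By Lemma 3.2, the sweep from $u$ visits $w$ with probability at least $1/2$. This contradicts (A.7). Hence $d(u^\circ,u^*)\leqslant m\rho$, and (A.6) completes the induction.

Finally,
$$\delta_s\leqslant9mQ^3\zeta(2Q)^s=\frac1{16Q^2},$$
and all nodes have rank at most $s$. By (A.5) and Lemma 3.3 with visiting probability $1/4$, every reachable node satisfies (3.1) for $\Phi_s$, with $\kappa=1/(16Q)$. Lemma 3.2 and (1.1) give the result. □

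An *exact execution* of Algorithm 2.4 computes labels and roundings from their true values. In it, a new template further than $\alpha$ from the $\mu_u$ which it estimates is replaced by $\mu_u$.

**Lemma A.1.** *The sample sizes of Section 2.5 can be chosen so that the actual and exact executions agree with probability at least $1-\varepsilon$, within the cost bounds of Theorem 3.5. The weights after step 2 of the actual execution are unbiased for $P$.*

*Proof.* Errors affect only the grouping of particles before resampling. For any grouping, the conditional mean of the weight sent from $u$ to a child $v$ is $\widehat P(u)p(u,v)$. This proves unbiasedness.

When an offset or radius is drawn in the exact execution, the quantities to which it will be applied are already determined. At most $m^2$ of them are non-zero, and a zero probability is always estimated as zero.

Let $n_1$ bound the number of offsets and radii. Let $b$ be the least of $\alpha$ and the rounding widths, and put $\vartheta=\varepsilon b/(4m^2n_1)$. With probability at least $1-\varepsilon/2$, no non-zero quantity is within $\vartheta$ of a point where a decision changes. The two executions then agree as long as all estimates are accurate to within $\vartheta$.

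Use $n_2$ repetitions for each estimate. A vector of probabilities has at most $m$ non-zero entries. By Hoeffding's inequality, its estimate is inaccurate with probability at most $2me^{-2n_2\vartheta^2}$. For an empirical measure $\mu^{n_2}$ of $n_2$ independent draws from $\mu$, the Vapnik-Chervonenkis inequality and Sauer's lemma (Devroye et al. 1996, Chapters 12–13) give
$$\mathbb P\big(\|\mu^{n_2}-\mu\|_{\mathcal H}>\vartheta\big)\leqslant8(n_2+1)^De^{-n_2\vartheta^2/32}.$$

With Algorithm 2.2, each round adds at most $1+2Q(m+1)$ tests, each costing at most $Q$ calls. Thus $1/\vartheta=\Lambda^{O(1)}$, and the numbers of calls and estimates are $(\Lambda n_2)^{O(1)}$. Some $n_2=\Lambda^{O(1)}$ makes the total probability of inaccuracy at most $\varepsilon/2$.

With Algorithm 2.3, both $1/\vartheta$ and the sweep sizes $N$ are $\Lambda^{O(s)}$. One evaluation of $\Phi_{r+1}$ uses $O(mNn_2^2)$ calls and evaluations of $\Phi_r$. The number of calls, the number of estimates and the work of storing and comparing the sparse vectors are therefore $(\Lambda^sn_2)^{O(s)}$. Here $n_2=\Lambda^{O(s)}$ suffices.

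The safeguard preserves these counts when errors occur. It remains to convert calls into moves. Labelling a new non-leaf takes at most $Wn_2$ moves in expectation. A leaf of conditional probability $p$ takes $n_2/p$ moves to label in expectation, but is created only with probability $p$. Each call thus costs at most $1+(W+1)n_2$ moves in conditional expectation. Steps 3 and 4 add at most $tJW+1$ expected moves per particle. □

*Proof of Theorem 3.5.* In this proof $\varepsilon\leqslant1/30$ denotes the tolerance passed to the algorithm. Fix a $C$-findable mode $A$, let $w=(t,A)$, and consider an epoch of the exact execution.

We claim that *either $w$ is reachable or some unmatched node is reachable.*

Take a strategy which finds $A$. Associate a level-$n$ particle $y$ of the strategy with a tree particle at the node $u$ of depth $n+1$ whose set contains $y$. By nesting, applying $K_{n'}$ to $y$, for $n'\leqslant n+1$, is a call on the particle at depth $n'$ of its ancestral line. Later draws thus depend on $y$ only through $u$. Given $u$ and the past, the observation $h(y)$ has law $\mu_u\circ h^{-1}$.

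Let a probe imitate the strategy. It draws each observation from $\nu_i\circ h^{-1}$, where $\nu_i$ is the template named by the label, and it stops at an unmatched node. Each imitated observation has total variation error at most $B\alpha=1/(8C)$. The probe therefore visits $w$ or an unmatched node with probability at least $1/2-1/8$.

If it visits $w$ with probability at least $1/4$, then $w$ is reachable. Otherwise it visits some fixed unmatched node with probability at least $1/(8m)$. In that case $8m$ repetitions, which use at most $Q$ calls, show that this node is reachable. The claim follows.

Call an epoch *deficient* if $w$ is not reachable with its labels. By the claim and Proposition 3.4, a deficient epoch adds a template with conditional probability at least $1-8\varepsilon\geqslant1/2$. A node which supplies a template is matched from then on, so at most $m$ templates are added. The expected number of deficient epochs is thus at most $2m$.

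The conditional mean of $|\widehat P(w)/P(w)-1|$ is at most $2$ in a deficient epoch, and at most $8\varepsilon$ in any other. For the average over epochs, the mean is at most $8\varepsilon+4m/R\leqslant12\varepsilon$. By Lemma A.1 and (1.1), it is at most $14\varepsilon$ in the actual execution.

The factor in step 3 is conditionally unbiased for $\prod_n\mu_{w_n}(G_{n-1})$. Since $G_{n-1}\in[1/W,1]$ under $\mu_{w_n}$, its relative variance is at most
$$(1+W/J)^t-1\leqslant\varepsilon^2.$$
Proposition 3.1 now gives $\mathbb E|\widehat\gamma(A)/\gamma_t(A)-1|\leqslant15\varepsilon$.

The same identity gives $\mathbb E\widehat\gamma(A')=\gamma_t(A')$ for every $A'\in\mathcal A_t$. Given the weights and the modes, a particle in $A'$ has law $\pi_t(\cdot\mid A')$ after step 4. Hence $\mathbb E\widehat\gamma(f)=\gamma_t(f)$. The cost bounds are those of Lemma A.1. □

*Proof of Corollary 3.6.* Use (3.3) for the findable modes and unbiasedness for the others to obtain
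$$\sum_{A\in\mathcal A_t}\mathbb E|\widehat\gamma(A)-\gamma_t(A)|\leqslant(\varepsilon+2\beta)\gamma_t(1).$$
This gives the first bound. For non-zero, non-negative vectors $a$ and $b$,
$$\frac12\left\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\right\|_1\leqslant\frac{\|a-b\|_1}{\|b\|_1},$$
and the right side equals $1$ when $a=0$. The particles have the correct law within each mode, so the second bound follows.

For the last assertion, consider the modes which the given strategy outputs with probability below $\varepsilon/M$. They have total output probability at most $\varepsilon$, and hence $\pi_t$-mass at most $2\varepsilon$. Every other mode is found with probability at least $1-e^{-1}$ in $\lceil M/\varepsilon\rceil$ repetitions. Thus $\beta\leqslant2\varepsilon$. □

*Proof of Corollary 3.7.* Run Algorithm 2.4 with tolerance $\varepsilon/15$ and $\alpha=1/16$. Let each epoch be one sweep of size $N(\kappa,\varepsilon/15)$ with $\Phi=\ell$.

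Distinct modes $u,v$ of the same level have $\|\mu_u-\mu_v\|_{\mathcal H}=1>4\alpha$, so they cannot match the same template. Let $w'$ be the first unmatched node on the path to $w=(t,A)$, or $w$ itself if there is none. The strata of the strict ancestors of $w'$ are singletons, so $w'$ satisfies (3.1).

By Lemma 3.2, each epoch either estimates $P(w)$ accurately or adds a template with probability at least $1/2$. The rest of the proof of Theorem 3.5 and the proof of Lemma A.1 now apply. The only estimates required for classification are the labels, so the number of operations is polynomial. □

*Proof of Proposition 3.8.* Put $e_n(x)=\|K_n'(x,\cdot)-K_n(x,\cdot)\|_{TV}$. Every point to which the sampler applies $K_n$, $n\geqslant1$, was drawn from $K_{n-1}$. Given the past and the mode $A\in\mathcal A_n$ in which it fell, its law is
$$\pi_{n-1}(\cdot\mid A)\leqslant W\pi_n(\cdot\mid A).$$
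Its value of $e_n$ therefore has mean at most $\varepsilon/q^2$.

The first $q$ moves create at most $q$ points and use each at most $q$ times. Coupling the moves one at a time thus fails with probability at most $\varepsilon$. By Markov's inequality, the sampler needs more than $q$ moves with probability at most $\varepsilon$. □
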